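# On the Critical Masses of the Dirichlet Process: Vector Means and Exact Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distribution of a vector mean $\int f\,dF$ is studied conditionally on the jump sizes of a Dirichlet process $F$ with mass $\alpha$ and diffuse base measure. In every dimension, and for every $f$ with a moment of some positive order, we find the exact values of $\alpha$ above which this distribution is absolutely continuous, has a density in $L^q$, or has a bounded Hölder continuous density. We also compute its dimension. Each critical value is the largest ratio of dimension to entropy among the linear projections of $f$. As a consequence, a partition into $N\ge2$ sets with prescribed positive $F$-probabilities exists with positive probability if and only if $\alpha>(N-1)/\ln N$.

**Keywords:** Dirichlet process, stick-breaking, random means, entropy, absolute continuity.

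**A.M.S. classification:** Primary 60G57. Secondary 28A80, 60G30, 62F15.

## 1. Introduction.

Rolin (1993) obtains the representation $F=\sum G_k\delta_{Z_k}$ of the Dirichlet process, also given by Sethuraman (1994), by listing the jumps in their order of appearance in a sample. After his Proposition 3.10 he notes that the waiting times for new values have finite means only when the mass $\alpha$ exceeds one. He takes this, together with the formulas of Cifarelli and Regazzini (1990) for the density of the mean, as a sign that the process changes its nature with $\alpha$. However, a nondegenerate real mean has a density for every $\alpha$ (see Lijoi and Regazzini (2004)).

A true transition appears when the jump sizes are held fixed. Following a question of Arratia (1998), Peres, Simon and Solomyak (2006) found the threshold for absolute continuity of a class of real random series with finitely many digits. Their results, which they note adapt to the Dirichlet jumps, show that the set of values of $F$ has positive length exactly when $\alpha>1/\ln2$, and contains an interval when $\alpha>2/\ln2$. They left the existence of intervals open between these values. Baker, Koivusalo, Troscheit and Zhang (2025) narrowed the corresponding gap in a related model.

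Vector means, and partitions into more than two sets, raise a different problem. A jump supplies one random number, so it moves two possible values of the mean relative to each other only along a line. Mass may accumulate along any subspace, and comparing the entropy with the dimension gives a wrong answer. For deterministic self-similar measures, Hochman (2015) and Corso and Shmerkin (2024) obtain the expected dimension under hypotheses that exclude such accumulation.

We will show that, for the Dirichlet process, subspaces are the only obstruction, and we will compute their exact effect. Let the base measure be diffuse, and let $f$ take values in $\mathbb R^d$ and have a moment of some positive order. Let $h_q(V)$ be the entropy of order $q$ of the projection of $f(Z_1)$ on the subspace $V$, and put

$$\alpha_q=\max_{V\ne\{0\}}\frac{\dim V}{h_q(V)},\qquad 1\le q\le\infty .$$

Given the jump sizes, the distribution of $\int f\,dF$ almost surely has the following properties (Proposition 3.9).

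- It is absolutely continuous if and only if $\alpha>\alpha_1$.
- For $1<q<\infty$, it has a density in $L^q$ if and only if $\alpha>\alpha_q$.
- It has a bounded Hölder continuous density if and only if $\alpha>\alpha_\infty$.
- Its dimension is $\min_V\{d-\dim V+\alpha h_1(V)\}$.

In section 4 we deduce that the set of vectors $(F(S_1),\dots,F(S_N))$, taken over all measurable partitions, is Lebesgue null in the simplex for $\alpha\le(N-1)/\ln N$. For larger $\alpha$ it is the closure of its interior. The case $N=2$ closes the gap mentioned above for the Dirichlet jumps, but the subject of the paper is the case of several dimensions.

## 2. The Mean of the Dirichlet Process Given its Jumps.

In this section we fix the notation and define the critical masses. Let $\mu$ be a diffuse probability on a standard Borel space $(S,\mathcal S)$. Let $Z_k$, $k\ge1$, be i.i.d. with distribution $\mu$, and let $U_k$ be i.i.d. in $(0,1)$ and independent of the $Z_k$. Put

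$$F=\sum_{k\ge1}G_k\delta_{Z_k},\qquad G_k=U_kL_{k-1},\qquad L_k=\prod_{j\le k}(1-U_j).\tag{2.1}$$

If $U_1$ has the Beta$(1,\alpha)$ distribution, $F$ is the Dirichlet process of Ferguson (1973) with parameter $\alpha\mu$, and $-E\ln(1-U_1)=1/\alpha$. Our proofs use less than this.

**Assumption:** $U_1$ has a density and $E\ln^2(1-U_1)<\infty$. We write $\chi=-E\ln(1-U_1)$ and $\alpha=1/\chi$. The measurable function $f:S\to\mathbb R^d$ satisfies $\int|f|^\gamma d\mu<\infty$ for some $\gamma\in(0,1]$. ∎

Let $Y_k=f(Z_k)$, with distribution $\nu$. We denote by $\Lambda$ the distribution of

$$\int f\,dF=\sum_{k\ge1}G_kY_k\tag{2.2}$$

conditionally on $(G_k)$. It depends on $f$ only through $\nu$. It does not depend on the order of the jumps, so it is also the conditional distribution given the ranked jumps, which are functions of $F$.

We will need entropies for random matrices as well as vectors. So let $\nu$ be, more generally, the distribution of a $d\times m$ matrix $M$, and let $|M|$ be the largest Euclidean norm of a column. Write $\pi_V$ for the orthogonal projection on a linear subspace $V$ of $\mathbb R^d$, and put $p_V(M)=\nu\{M':\pi_VM'=\pi_VM\}$.

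**Definition:** For $1<q<\infty$,

$$h_1(V)=-\int\ln p_V\,d\nu,\qquad h_q(V)=-\frac{\ln\int p_V^{\,q-1}d\nu}{q-1},\qquad h_\infty(V)=-\ln\sup p_V.\tag{2.3}$$

For $m=1$ and $1\le q\le\infty$, the critical masses and the critical dimension are

$$\alpha_q(\nu)=\max_{V\ne\{0\}}\frac{\dim V}{h_q(V)}\in[0,\infty],\qquad d_\alpha(\nu)=\min_V\{d-\dim V+\alpha h_1(V)\},\tag{2.4}$$

where the minimum includes $V=\{0\}$. ∎

The $h_q(V)$ are the Shannon and Rényi entropies of $\pi_VM$. They lie in $[0,\infty]$ and are nonincreasing in $q$. For $1<q\le\infty$ let $q'$ be the conjugate exponent. Then $e^{-h_q(V)/q'}$ is the $\ell^q$ norm of the masses of the atoms of $\pi_VM$.

If $V_j\to V$ and $0\le\eta_j\to0$, Fatou's lemma gives

$$\limsup_j\ \nu\{M':|\pi_{V_j}(M'-M)|\le\eta_j\}\le p_V(M).\tag{2.5}$$

By Fatou's lemma again, $h_q$ is lower semicontinuous in $V$ for $q<\infty$. So is $h_\infty$, because $e^{-h_\infty}=\inf_{1<q<\infty}e^{-h_q/q'}$. The set of subspaces is compact. Hence the extrema in (2.4) are attained, and the strict entropy inequalities used below hold with a uniform margin.

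For example, let $Y_1$ have two independent coordinates, uniform on 2 and on 8 points. Then $d_\alpha=\min\{\alpha\ln16,\ 1+\alpha\ln2,\ 2\}$ and $\alpha_1=1/\ln2$. The total entropy alone would suggest the value $2/\ln16$.

Our method is to build the series (2.2) from its tail, and to follow the $L^q$ norms of all its marginals together. A new jump multiplies the norm of an $r$-dimensional marginal by an entropy factor, up to an error controlled by $(r-1)$-dimensional marginals. The resulting system of inequalities is triangular and ends with the $L^1$ norm.

## 3. Properties of the Conditional Distribution of the Mean.

We will have to group the terms of (2.2) and to delete some groups. In sections 3.1 to 3.3 we therefore consider a more general series.

The *steps* $(A_k,B_k)$ are i.i.d. in $\mathbb R^m\times(0,1)$. The vector $A_k$ has $\ell^1$ norm at most one, and $\chi=-E\ln B_1<\infty$. We suppose that $\theta=P[A_1\ne0]>0$ and that, on $\{A_k\ne0\}$, the vector $X_k=A_k/B_k$ has a density $\rho$, of total mass $\theta$. The $d\times m$ matrices $M_k$ are i.i.d. with distribution $\nu$, independent of the steps, and $E|M_1|^\gamma<\infty$.

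Put $L_{k,n}=B_{k+1}\cdots B_n$ and $L_n=L_{0,n}$, so that $L_n=e^{-\chi n+o(n)}$ a.s. Let $\Lambda_k$ be the distribution, given the steps, of

$$\sum_{j>k}L_{k,j-1}M_jA_j.\tag{3.1}$$

For $m=1$, $A_k=U_k$ and $B_k=1-U_k$, we have $\theta=1$ and $\Lambda_0=\Lambda$.

For a function $\psi$ on $\mathbb R^d$ write $\psi_\delta=\delta^{-d}\psi(\cdot/\delta)$. The standard Gaussian density is denoted by $\varphi$. The operator

$$T_kg(x)=B_k^{-d}\int g(x/B_k-MX_k)\,\nu(dM)$$

satisfies

$$T_k(\psi_\delta*\Lambda_k)=\psi_{\delta B_k}*\Lambda_{k-1}.\tag{3.2}$$

### 3.1. Effect of a Single Jump.

Fix $1<q<\infty$. For $g\in L^1(\mathbb R^d)$ and $x\in V$ define

$$P_Vg(x)=\int_{V^\perp}g(x+y)\,dy,\qquad \Phi_V(g)=\big\|P_V|g|\big\|_{L^q(V)}^q.$$

Thus $\Phi_{\mathbb R^d}(g)=\|g\|_q^q$ and $\Phi_{\{0\}}(g)=\|g\|_1^q$. If $\dim V=r$ and $u=P_V|g|$, a change of scale and Minkowski's inequality give

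$$\Phi_V(T_kg)\le B_k^{-r(q-1)}\Big\|\int u(\cdot-\pi_VMX_k)\,\nu(dM)\Big\|_q^q\le B_k^{-r(q-1)}\Phi_V(g).\tag{3.3}$$

We improve the last bound by averaging over $X_k$. Adding the largest term last and averaging a moment over it is the device of Maier and Tenenbaum (1985) for the divisors of an integer. The point here is that the error is a marginal of one dimension less. Put

$$a_r=\max_{\dim V=r}e^{-(q-1)h_q(V)}.$$

**Proposition 3.1.** Let $1\le r\le d$, $\epsilon>0$ and $K\ge1$. There are a constant $C$ and, for each $V$ of dimension $r$, a measure $\tau_V$ of mass at most one on the $(r-1)$-dimensional subspaces of $V$, with the following property. If $X$ has a density bounded by $K1_{[-K,K]^m}$, if $\Phi_V(g)<\infty$ and if $u=P_V|g|$, then

$$E\Big\|\int u(\cdot-\pi_VMX)\,\nu(dM)\Big\|_q^q\le(a_r+\epsilon)\Phi_V(g)+C\int\Phi_{V'}(g)\,\tau_V(dV').\tag{3.4}$$

**Proof:** Choose $\epsilon_1>0$ with $(1+\epsilon_1)(a_r+\epsilon_1)+\epsilon_1\le a_r+\epsilon$. Call $M'$ *near* $M$ if $|\pi_V(M'-M)|\le\eta$, and *far* otherwise. By (2.5) and compactness, $\eta>0$ can be chosen so that, for every $V$ of dimension $r$,

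$$\int\nu\{M'\text{ near }M\}^{q-1}\,\nu(dM)\le a_r+\epsilon_1.$$

Let $u_M=u(\cdot-\pi_VMX)$ and $\bar u=\int u_M\,\nu(dM)$. For each $M$ write $\bar u=u'_M+u''_M$, where $u'_M$ is the integral of $u_{M'}$ over the near $M'$, and $u''_M$ the integral over the far $M'$. For a constant $C_1=C_1(q,\epsilon_1)$,

$$\|\bar u\|_q^q=\iint u_M\,\bar u^{\,q-1}dx\,\nu(dM)\le\iint u_M\big[(1+\epsilon_1)(u'_M)^{q-1}+C_1(u''_M)^{q-1}\big]dx\,\nu(dM).$$

By the inequalities of Hölder and Minkowski,

$$\int u_M(u'_M)^{q-1}dx\le\|u\|_q^q\ \nu\{M'\text{ near }M\}^{q-1}.$$

So the near terms contribute at most $(1+\epsilon_1)(a_r+\epsilon_1)\|u\|_q^q$.

For the far terms put $D=\pi_V(M'-M)$ and $Q_Du=E\,u(\cdot-DX)$. After a translation of $x$,

$$I_M:=E\int u_M(u''_M)^{q-1}dx=E\int u(x)\Big(\int_{\rm far}u(x-DX)\,\nu(dM')\Big)^{q-1}dx.$$

For $q\le2$ we apply Jensen's inequality in $X$. For $q\ge2$ we apply it in $M'$ and translate $x$ again. This gives, respectively,

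$$I_M\le\int u\Big(\int_{\rm far}Q_Du\ \nu(dM')\Big)^{q-1}dx,\qquad I_M\le\int_{\rm far}\int u^{q-1}Q_{-D}u\ dx\ \nu(dM').$$

In either case, Young's inequality for products, followed by Jensen's inequality, yields

$$C_1I_M\le\epsilon_1\|u\|_q^q+C\int_{\rm far}\big(\|Q_Du\|_q^q+\|Q_{-D}u\|_q^q\big)\,\nu(dM').$$

For a far pair, let $y$ be the first column of $D$ with $|y|>\eta$, and let $V'=V\cap y^\perp$. The bound on the density of $X$ and Minkowski's inequality give

$$\|Q_{\pm D}u\|_q\le K(2K)^{m-1}\Big\|\int_{-K}^Ku(\cdot-ty)\,dt\Big\|_q.$$

On each line parallel to $y$, the last function is the convolution of $u$ with $|y|^{-1}1_{[-K|y|,K|y|]}$. The $q$th power of the $L^q$ norm of this kernel is at most $2K\eta^{1-q}$. We apply $\|u*k\|_q\le\|u\|_1\|k\|_q$ on each line and integrate over $V'$. This gives $\|Q_{\pm D}u\|_q^q\le C\,\Phi_{V'}(g)$.

Finally, take for $\tau_V$ the image under $(M,M')\mapsto V'$ of $\nu\otimes\nu$ restricted to the far pairs. It does not depend on $g$. ∎

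### 3.2. Asymptotic Behaviour of the Marginals.

A nonnegative sequence $(t_k)$ is called *tempered* if $\sup_kt_ke^{-\epsilon k}<\infty$ for all $\epsilon>0$. Sums, products and positive powers of tempered sequences are tempered. An i.i.d. sequence with $E\ln^+t_1<\infty$ is a.s. tempered.

**Lemma 3.2.** Let $b_k>0$ be i.i.d., with $\ln b_1$ integrable and of negative mean. Almost surely, for every tempered $(t_k)$, the sequence

$$t_k^*=\sum_{j\ge k}b_{k+1}\cdots b_j\,t_j$$

is tempered. Moreover, if $v_n\le t_n$ and $v_{k-1}\le b_kv_k+t_{k-1}$ for $1\le k\le n$, then $v_k\le t_k^*$ for $k\le n$.

**Proof:** Write $E\ln b_1=-2c$. For $0<\epsilon<c$, the law of large numbers gives $|\ln(b_1\cdots b_j)+2cj|\le C_\epsilon+\epsilon j$ for all $j$. Hence

$$b_{k+1}\cdots b_j\le e^{2C_\epsilon+2\epsilon k-c(j-k)},$$

which implies the first claim. The second follows by iteration. ∎

We will condition on approximate values of the $B_k$, while keeping enough randomness in the $X_k$. Given $K\ge1$ and $\epsilon>0$, call step $k$ *regular* if

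$$A_k\ne0,\qquad X_k\in[-K,K]^m,\qquad\rho(X_k)\le K,\qquad B_k\ge1/K.$$

Let $i_k$ be the indicator of this event. Its probability tends to $\theta$ as $K\to\infty$. Let $\beta_k$ be the largest number $e^{j\epsilon}$, $j\in\mathbb Z$, not exceeding $B_k$. The *label* of step $k$ is $(i_k,\beta_k)$.

We write $E^\ell$ for expectation given the sequence $\ell$ of labels. Under this conditioning the steps remain independent. There are finitely many regular labels. So, at a regular step, $X_k$ has one of finitely many conditional densities, each bounded by $K'1_{[-K',K']^m}$ for some constant $K'$.

**Proposition 3.3.** Let $1<q<\infty$ and $s\in\mathbb R$, and let $\psi$ be a Schwartz function. For $k\le n$ put

$$g_{k,n}=L_{k,n}^{-s}\ \psi_{L_{k,n}}*\Lambda_k.$$

Suppose that

(a) $\theta h_q(V)>\chi(\dim V+sq')$ for all $V\ne\{0\}$;

(b) the sequence $k\mapsto\sup_{n\ge k}\|g_{k,n}\|_1$ is a.s. tempered.

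Then the sequences $k\mapsto\liminf_n\|g_{k,n}\|_q$ and $n\mapsto\|g_{0,n}\|_q$ are a.s. tempered.

**Proof:** Fix $\delta>0$. By (b), for each $j\ge1$ there is a constant $c_j$ such that $\|g_{k,n}\|_1\le c_je^{k/j}$ for all $k\le n$, with probability at least $1-\delta2^{-j}$. The deterministic sequence $w_k=\inf_jc_je^{k/j}$ is tempered. The events

$$\Omega_k=\{\|g_{j,n}\|_1\le w_j\ \text{ for all }n\ge j\ge k\}$$

increase with $k$, and $P[\Omega_0]\ge1-\delta$. Both $\Omega_k$ and $g_{k,n}$ depend only on the steps after $k$.

For $1\le r\le d$ put

$$e_r=r(q-1)+sq,\qquad\zeta_{r,k}=e^{\epsilon|e_r|}\beta_k^{-e_r},\qquad b_{r,k}=\zeta_{r,k}(a_r+\epsilon)^{i_k}.$$

Note that $B_k^{-e_r}\le\zeta_{r,k}$. As $\epsilon\to0$ and $K\to\infty$, the mean $E\ln b_{r,1}$ tends to $e_r\chi+\theta\ln a_r$. This limit, possibly $-\infty$, is negative by (a). Fix $\epsilon$ and $K$ so that all $d$ means are negative.

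For a fixed sequence of labels define

$$v_r(k,n)=\sup_{\dim V=r}E^\ell\big[\Phi_V(g_{k,n})1_{\Omega_k}\big].$$

Then $v_0(k,n)\le w_k^q$, and $v_r(n,n)\le\sup_V\Phi_V(\psi)<\infty$.

By (3.2), $g_{k-1,n}=B_k^{-s}T_kg_{k,n}$. We bound $1_{\Omega_{k-1}}$ by $1_{\Omega_k}$ and integrate over step $k$ first. At a regular step we use the first inequality of (3.3) and Proposition 3.1. At any other step we use the last bound of (3.3). Since $\tau_V$ does not depend on the function,

$$v_r(k-1,n)\le b_{r,k}\,v_r(k,n)+C\zeta_{r,k}\,v_{r-1}(k,n).\tag{3.5}$$

By Lemma 3.2 and induction on $r$, the sequence $k\mapsto\sup_{n\ge k}v_r(k,n)$ is tempered for almost every $\ell$.

For $r=d$, this gives a tempered sequence $(t_k)$, depending on $\ell$, with $E^\ell[\|g_{k,n}\|_q^q1_{\Omega_0}]\le t_k$ for all $k\le n$. By Fatou's lemma, for each $j\ge1$ the sums

$$\sum_ke^{-k/j}\liminf_n\|g_{k,n}\|_q^q\qquad\text{and}\qquad\sum_ne^{-n/j}\|g_{0,n}\|_q^q$$

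are a.s. finite on $\Omega_0$. Since $\delta$ is arbitrary, the proof is complete. ∎

**Corollary 3.4.**

(i) If $1<q<\infty$ and $\theta h_q(V)>\chi\dim V$ for all $V\ne\{0\}$, then a.s. every $\Lambda_k$ has a density in $L^q$, and the norms of these densities are tempered.

(ii) If $0<t<d$ and $\theta h_2(V)>\chi(\dim V-t)$ for all $V\ne\{0\}$, then a.s. $\Lambda_0$ vanishes on every Borel set of Hausdorff dimension less than $d-t$.

**Proof:** Take $\psi=\varphi$. Condition (b) is then automatic for $s\le0$.

For (i) take $s=0$. The densities $g_{k,n}$ converge weakly to $\Lambda_k$ as $n\to\infty$. So $\Lambda_k$ has a density of $L^q$ norm at most $\liminf_n\|g_{k,n}\|_q$.

For (ii) take $q=2$ and $s=-t/2$. Since $\varphi_\delta*\varphi_\delta\ge c\delta^{-d}$ on the ball of radius $\delta$,

$$(\Lambda_0\otimes\Lambda_0)\{|x-y|\le L_n\}\le CL_n^d\|\varphi_{L_n}*\Lambda_0\|_2^2\le t_nL_n^{d-t},$$

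with $(t_n)$ tempered. As $L_n=e^{-\chi n+o(n)}$, the energy $\iint|x-y|^{-a}d\Lambda_0\,d\Lambda_0$ is finite for every $0<a<d-t$. A measure of finite $a$-energy vanishes on sets of dimension less than $a$ (Mattila (1995), chapter 8). ∎

### 3.3. Continuity of the Density.

To use Proposition 3.3 with $s>0$, we need a small amount of smoothness in $L^1$. Following an idea of Shmerkin (2014), we obtain it from a sparse part of the series. The Fourier transform of that part is estimated on average, as in the method of Kahane and Salem used by Peres, Simon and Solomyak (2006).

**Proposition 3.5.** If $h_2(V)>0$ for every line $V$, there is an integer $p\ge1$ such that the sequence $\int|\xi|\,|\hat\Lambda_k(\xi)|^{2p}d\xi$ is a.s. tempered.

**Proof:** Fix labels for which regular steps have positive probability. Choose $\delta\in(0,1)$ so small that $b_k=\beta_k^{-d-1}\delta^{i_k}$ satisfies $E\ln b_1<0$. Let $\kappa_k(\xi)=\int e^{i\langle\xi,MX_k\rangle}\nu(dM)$. We claim that there are $p$ and $R$ such that, at every regular step,

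$$E^\ell|\kappa_k(\xi)|^{2p}\le\delta\qquad\text{for }|\xi|\ge R.\tag{3.6}$$

Let $D_p$ be a sum of $p$ independent copies of $M_1-M_2$. The left side of (3.6) equals $E\hat\rho_\ell(D_p^{\sf T}\xi)$, where $\rho_\ell$ is the conditional density of $X_k$. By the Riemann–Lebesgue lemma, there is $R_0$ such that $|\hat\rho_\ell(z)|\le\delta/2$ for $|z|\ge R_0$ and all regular labels.

For a unit vector $e$, the vector $(M_1-M_2)^{\sf T}e$ is symmetric. It vanishes with probability $\exp(-h_2(\mathbb Re))$, which is bounded away from one. A sum of $j$ fixed nonzero vectors with independent fair signs vanishes with probability $O(j^{-1/2})$; this follows from Erdős (1945) after projection on a generic line. Hence $\sup_eP[D_p^{\sf T}e=0]<\delta/2$ for $p$ large.

By compactness, as in (2.5), there is $\eta>0$ with $\sup_eP[|D_p^{\sf T}e|\le\eta]\le\delta/2$. This proves (3.6) with $R=R_0/\eta$.

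Now put $\Psi(g)=\int|\xi||\hat g(\xi)|^{2p}d\xi$ and $g_{k,n}=\varphi_{L_{k,n}}*\Lambda_k$. We have $\hat g_{k-1,n}(\xi)=(\kappa_k\hat g_{k,n})(B_k\xi)$, and both factors are bounded by one. Therefore

$$E^\ell\Psi(g_{k-1,n})\le b_k\,E^\ell\Psi(g_{k,n})+\beta_k^{-d-1}\int_{|\xi|\le R}|\xi|\,d\xi,\qquad\Psi(g_{n,n})\le\Psi(\varphi).$$

By Lemma 3.2 and Fatou's lemma, $E^\ell\Psi(\Lambda_k)$ is tempered. Hence $\sum_ke^{-k/j}\Psi(\Lambda_k)<\infty$ a.s. for every $j\ge1$. ∎

**Proposition 3.6.** If $\theta h_\infty(V)>\chi\dim V$ for all $V\ne\{0\}$, then $\Lambda_0$ has a.s. a bounded Hölder continuous density.

**Proof:** Below, $(t_k)$ denotes a random tempered sequence which may change from line to line.

Let $J_k$ be i.i.d. indicators of small positive mean, independent of everything else. Then $\Lambda_k=\Lambda'_k*\Lambda''_k$, where the two factors are defined by (3.1) with $(1-J_j)A_j$ and $J_jA_j$ in place of $A_j$. If $EJ_1$ is small enough, Corollary 3.4(i) applies to $\Lambda'_k$ with $q=2$. Proposition 3.5 applies to $\Lambda''_k$.

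Distinguishing whether $|\xi|^{1/p}|\hat\Lambda''_k|^2$ exceeds one or not, we get

$$|\xi|^{1/p}|\hat\Lambda_k|^2\le|\hat\Lambda'_k|^2+|\xi|\,|\hat\Lambda''_k|^{2p}.$$

So, with $\sigma=1/(2p)$, the sequence $\int|\xi|^{2\sigma}|\hat\Lambda_k|^2d\xi$ is tempered.

Let $\psi$ be a first order partial derivative of $\varphi$, and let $0<\delta\le1$. Since $|\hat\psi(\xi)|\le C|\xi|^\sigma$, Plancherel's theorem gives $\|\psi_\delta*\Lambda_k\|_2\le t_k\delta^\sigma$. By the moment assumption and Lemma 3.2,

$$\int|x|^\gamma|\psi_\delta*\Lambda_k|\,dx\le C\sum_{j\ge k}L_{k,j}^\gamma\le t_k.$$

Splitting $\mathbb R^d$ at the radius $R=\delta^{-\sigma/d}$, we obtain

$$\|\psi_\delta*\Lambda_k\|_1\le t_k(R^{d/2}\delta^\sigma+R^{-\gamma})\le 2t_k\delta^s\qquad\text{for }0<s\le\frac{\sigma\gamma}{2d}.\tag{3.7}$$

Fix such an $s$, so small that $\theta h_\infty(V)>\chi(\dim V+2s)$ for all $V\ne\{0\}$. Let $q=4d/s$. Condition (a) of Proposition 3.3 holds because $h_q\ge h_\infty$ and $q'\le2$. Condition (b) follows from (3.7). Consequently

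$$\|\nabla(\varphi_{L_n}*\Lambda_0)\|_q\le t_nL_n^{s-1}.$$

Given $\delta\le1$, choose $n$ with $L_n\le\delta/2<L_{n-1}$. As $\delta\to0$, we have $L_n=\delta^{1+o(1)}$ and $t_n\le\delta^{-o(1)}$. Also $\varphi_\delta=\varphi_{L_n}*\varphi_{\delta'}$ with $\delta'\ge\delta/2$, and $\|\varphi_{\delta'}\|_{q'}\le C\delta^{-d/q}=C\delta^{-s/4}$. So the functions $\lambda^{\delta}=\varphi_\delta*\Lambda_0$ satisfy, with a random constant $C$,

$$\|\nabla\lambda^\delta\|_\infty\le C\delta^{s/2-1},\qquad0<\delta\le1.$$

By the heat equation,

$$\partial_\delta\lambda^\delta=\delta\sum_i\partial_i\varphi_{\delta/\sqrt2}*\partial_i\lambda^{\delta/\sqrt2},$$

which is also $O(\delta^{s/2-1})$ uniformly. Hence $\lambda^\delta$ converges uniformly to a bounded density $\lambda$ of $\Lambda_0$, with error $O(\delta^{s/2})$. For $|x-y|\le1$, the choice $\delta=|x-y|$ gives $|\lambda(x)-\lambda(y)|\le C|x-y|^{s/2}$. ∎

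### 3.4. Reduction to Typical Blocks.

From now on we return to the series (2.2) and the notation of section 2. To pass from $h_\infty$ to $h_1$, we keep only those blocks of terms which are typical for all projections at once. Disintegration over blocks is used in a similar spirit by Saglietti, Shmerkin and Solomyak (2018). The uniformity in $V$ comes from the compactness argument of Wald (1949).

**Proposition 3.7.** Under the assumption, suppose that $0\le t<d$ and that $h_1(V)>\chi(\dim V-t)$ for all $V\ne\{0\}$.

(i) If $t=0$, then $\Lambda$ has a.s. a lower semicontinuous density, with values in $[0,\infty]$.

(ii) If $t>0$, then a.s. $\Lambda$ vanishes on every Borel set of dimension less than $d-t$.

**Proof:** Choose $c>0$ with $h_1(V)>\chi(\dim V-t)+c$ for all $V\ne\{0\}$. For a closed neighbourhood $O$ of $V$ among the subspaces of the same dimension, put

$$p_O(y)=\nu\Big(y+\bigcup_{V'\in O}V'^\perp\Big).$$

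Then $p_O\ge p_{V'}$ for $V'\in O$, and $p_O$ decreases to $p_V$ as $O$ shrinks to $V$. By monotone convergence and compactness, the nonzero subspaces are covered by finitely many such sets $O_j$, made of subspaces of dimension $r_j$, with

$$-\int\ln p_{O_j}\,d\nu>\chi(r_j-t)+c.$$

Let $\mathcal T$ be the set of matrices $(y_1,\dots,y_m)$ such that

$$\prod_{i\le m}p_{O_j}(y_i)\le e^{-m(\chi(r_j-t)+c)}\qquad\text{for all }j.$$

By the law of large numbers, $\theta=\nu^{\otimes m}(\mathcal T)$ tends to one as $m\to\infty$. Let $\tilde\nu$ be $\nu^{\otimes m}$ conditioned on $\mathcal T$. Its entropies satisfy $\tilde h_\infty(V)\ge m(\chi(\dim V-t)+c)+\ln\theta$. We may therefore fix $m$ so that

$$\theta\,\tilde h_\infty(V)>m\chi(\dim V-t)\qquad\text{for all }V\ne\{0\}.\tag{3.8}$$

Group the terms of (2.2) by setting

$$A_k=\Big(\frac{G_{(k-1)m+i}}{L_{(k-1)m}}\Big)_{i\le m},\qquad B_k=\frac{L_{km}}{L_{(k-1)m}},\qquad M_k=(Y_{(k-1)m+i})_{i\le m}.$$

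Then $-E\ln B_1=m\chi$. The vector $A_1/B_1$ has a density, because $(U_1,\dots,U_m)\mapsto(G_i/L_m)_{i\le m}$ is a diffeomorphism of $(0,1)^m$ onto $(0,\infty)^m$.

Let $J_k=1_{\{M_k\in\mathcal T\}}$. Condition on the jump sizes, on all the $J_k$, and on the $M_k$ with $J_k=0$. The distribution of (2.2) is then a translate of the measure $\Lambda_0$ associated with the steps $(J_kA_k,B_k)$ and the distribution $\tilde\nu$. Thus $\Lambda$ is a mixture of such translates.

If $t=0$, almost all of them have continuous densities, by (3.8) and Proposition 3.6. A mixture of continuous densities is lower semicontinuous, by Fatou's lemma. If $t>0$, we use Corollary 3.4(ii) instead, since $\tilde h_2\ge\tilde h_\infty$. ∎

### 3.5. The Critical Masses.

We now show that each subspace is a true obstruction, including in the case of equality. On the line and for finitely many digits, arguments of this kind are due to Peres and Solomyak (1998) and to Peres, Simon and Solomyak (2006, Proposition 2.2).

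**Proposition 3.8.** Under the assumption, let $\dim V=r\ge1$. The following hold almost surely.

(i) If $h_1(V)\le\chi r$, then $\Lambda$ is singular.

(ii) $\Lambda$ is carried by a Borel set of dimension at most $d-r+\alpha h_1(V)$.

(iii) If $1<q\le\infty$ and $h_q(V)\le\chi r$, then $\Lambda$ has no density in $L^q$.

**Proof:** We begin with a remark. Let $\Sigma_n$ be a random walk whose $k$th increment is a function of $(U_k,Y_k)$ and is integrable, nonconstant and of nonnegative mean. Let $\Delta_n>0$ be a fixed function of the sequence $(U_k,Y_k)_{k>n}$. Then a.s. there is a subsequence along which $\Sigma_n\to\infty$ and $\Delta_n$ stays away from zero.

Indeed, the stopping times $n_j=\min\{n:\Sigma_n\ge j\}$ are finite, and $\Delta_{n_j}$ is distributed as $\Delta_0$. So $P[\Delta_{n_j}\ge\epsilon\text{ infinitely often}]\ge P[\Delta_0\ge\epsilon]$, which tends to one as $\epsilon\to0$.

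For (i) and (ii) we may suppose $h_1(V)<\infty$. Let $W_n=L_n^{-1}\sum_{k>n}G_k\pi_VY_k$, and let $\Lambda^V_n$ be its distribution given the jump sizes. Denote closed balls by $\mathbb B(x,\delta)$, and put $\Delta_n=\Lambda_n^V(\mathbb B(W_n,1))$, which is a.s. positive. By considering an independent copy of $(Y_k)$ whose first $n$ terms have the same projections, we see that

$$\Lambda_0^V(\mathbb B(W_0,L_n))\ge\Delta_n\prod_{k\le n}p_V(Y_k).\tag{3.9}$$

In case (i), apply the remark to $\Sigma_n=\sum_{k\le n}\ln p_V(Y_k)-r\ln L_n$. It shows that the upper derivative of $\Lambda_0^V$ with respect to Lebesgue measure on $V$ is infinite at $\Lambda_0^V$-almost every point. Such points form a Lebesgue null set. So $\Lambda_0^V$ is singular, and therefore so is $\Lambda$.

For (ii), the $\Delta_n$ are identically distributed, so $\limsup\Delta_n>0$ a.s. By (3.9) and the law of large numbers, the lower local dimension of $\Lambda_0^V$ is at most $\alpha h_1(V)$ almost everywhere. Hence $\Lambda_0^V$ is carried by a set of at most that Hausdorff dimension (Falconer (1997), chapter 10). The preimage of this set under $\pi_V$ carries $\Lambda$.

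For (iii), let $b=e^{-h_q(V)/q'}>0$. Choose $R$ so large that $\sum_k\nu\{|y|>Re^{k\chi/2}\}\le b/2$. Let $b_k$ be the $\ell^q$ norm of the family

$$\nu\{y:\pi_Vy=z,\ |y|\le Re^{k\chi/2}\},\qquad z\in V.$$

Then $b_k\ge b-\nu\{|y|>Re^{k\chi/2}\}$, so that $b_1\cdots b_n\ge b^n/2$. The number $R'=1+R\sum_kG_ke^{k\chi/2}$ is a.s. finite. Let $\varrho_n$ be the least positive integer with $\Lambda_n(\mathbb B(0,\varrho_n))\ge1/2$.

Fix the jump sizes and suppose that $\Lambda$ has a density $\lambda\in L^q$. Then $u=P_V(\lambda1_{\mathbb B(0,R')})$ belongs to $L^q(V)$. Let $n$ satisfy $L_n\varrho_n\le1$. For each $n$-tuple $z$ of atoms of $\pi_VY_1$, consider the event

$$\pi_VY_k=z_k\ \text{ and }\ |Y_k|\le Re^{k\chi/2}\ \text{ for }k\le n,\qquad\Big|\sum_{k>n}G_kY_k\Big|\le L_n\varrho_n.$$

These events are disjoint, and on each of them the mean lies in $\mathbb B(0,R')$. The distributions of $W_0$ restricted to these events therefore have densities $u_z$ with $\sum_zu_z\le u$.

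Each $u_z$ is carried by a ball of radius $L_n\varrho_n$, and the $\ell^q$ norm of the masses of the $u_z$ is at least $b^n/4$. By Hölder's inequality,

$$\|u\|_q\ge\big\|(\|u_z\|_q)_z\big\|_{\ell^q}\ge c\,b^n(L_n\varrho_n)^{-r/q'}=c\,\big(\varrho_n^{-r}e^{\Sigma_n}\big)^{1/q'},$$

where now $\Sigma_n=-nh_q(V)-r\ln L_n$. Apply the remark with $\Delta_n=1/\varrho_n$. Along the resulting subsequence, $L_n\varrho_n\to0$ and the right side tends to infinity. This is a contradiction. ∎

We can now state the main result.

**Proposition 3.9.** Under the assumption, and in particular for the Dirichlet process of mass $\alpha$, each of the following holds almost surely.

(i) If $\alpha>\alpha_1(\nu)$, then $\Lambda$ is absolutely continuous and has a lower semicontinuous density. If $\alpha\le\alpha_1(\nu)$, it is singular.

(ii) For $1<q<\infty$, $\Lambda$ has a density in $L^q$ if and only if $\alpha>\alpha_q(\nu)$.

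(iii) If $\alpha>\alpha_\infty(\nu)$, then $\Lambda$ has a bounded Hölder continuous density. If $\alpha\le\alpha_\infty(\nu)$, it has no bounded density.

(iv) $\Lambda$ is carried by a Borel set of Hausdorff dimension $d_\alpha(\nu)$, and vanishes on all Borel sets of smaller dimension.

**Proof:** The inequality $\alpha>\alpha_q(\nu)$ means that $h_q(V)>\chi\dim V$ for every $V\ne\{0\}$. The positive statements in (i), (ii) and (iii) are therefore Proposition 3.7(i), Corollary 3.4(i) and Proposition 3.6. The negative ones follow from Proposition 3.8, applied to a subspace which attains the maximum in (2.4).

In (iv), the upper bound is Proposition 3.8(ii), and is trivial if $d_\alpha(\nu)=d$. The lower bound is trivial if $d_\alpha(\nu)=0$. Otherwise it follows from Proposition 3.7(ii), with $t$ decreasing to $d-d_\alpha(\nu)$. ∎

The same critical masses govern the posterior Dirichlet process. Given a sample of size $n$, we have $F=P_nF_d+(1-P_n)F_c$, where $F_d$ is carried by the observations and $F_c$ is a Dirichlet process of parameter $\alpha\mu$ independent of $(P_n,F_d)$ (Rolin (1993), section 4). Given also $P_n$, $F_d$ and the jump sizes of $F_c$, the distribution of the mean is a homothetic image of a copy of $\Lambda$. So it is $\alpha$, and not $\alpha+n$, that must be compared with $\alpha_q(\nu)$.

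## 4. Range of the Dirichlet Process.

For a nonempty finite set $\mathcal D\subset\mathbb R^d$, let $\mathcal R(\mathcal D)$ be the set of all means $\int f\,dF$ with $f:S\to\mathcal D$ measurable. Since the $Z_k$ are a.s. distinct, it is the compact set $\{\sum G_ky_k:y_k\in\mathcal D\}$. For every $n$,

$$\mathcal R(\mathcal D)=\bigcup_{y\in\mathcal D^n}\Big(\sum_{k\le n}G_ky_k+L_n\mathcal R^{(n)}\Big),\tag{4.1}$$

where $\mathcal R^{(n)}$ is a copy of $\mathcal R(\mathcal D)$ independent of $U_1,\dots,U_n$. In the next statement, $\nu$ ranges over the probabilities on $\mathcal D$.

**Proposition 4.1.** Under the assumption, let $\alpha(\mathcal D)=\inf_\nu\alpha_1(\nu)$. Almost surely:

(i) if $\alpha>\alpha(\mathcal D)$, then $\mathcal R(\mathcal D)$ is the closure of its interior;

(ii) if $\alpha\le\alpha(\mathcal D)$, then $\mathcal R(\mathcal D)$ is Lebesgue null;

(iii) the Hausdorff dimension of $\mathcal R(\mathcal D)$ is $\sup_\nu d_\alpha(\nu)$.

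**Proof:** For (i), choose $\nu$ with $\alpha>\alpha_1(\nu)$. The lower semicontinuous density of $\Lambda$ is positive on a nonempty open set. This set lies in the support of $\Lambda$, and hence in $\mathcal R(\mathcal D)$. Likewise every $\mathcal R^{(n)}$ has interior points. Since $L_n\to0$, (4.1) shows that the interior is dense.

For (ii) and (iii), classify the words $y\in\mathcal D^n$ by their empirical distribution $\nu$. There are at most $(n+1)^{\#\mathcal D}$ classes. Fix a class and a subspace $V$ of dimension $r$. Every projected word $(\pi_Vy_k)_{k\le n}$ of the class has probability $e^{-nh_1(V)}$ under the projection of $\nu^{\otimes n}$. So there are at most $e^{nh_1(V)}$ such projected words.

A projected word determines the $V$-component of a point of (4.1) up to an error $CL_n$. The part of (4.1) which comes from the class is therefore covered by

$$C\,e^{nh_1(V)}L_n^{-(d-r)}\tag{4.2}$$

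balls of radius $L_n$, where $C$ depends only on $\mathcal D$ and $d$.

In case (ii), every class has a subspace $V\ne\{0\}$ with $h_1(V)\le\chi r$. So the volume of $\mathcal R(\mathcal D)$ is at most

$$C(n+1)^{\#\mathcal D}\max_{1\le r\le d}(e^{n\chi}L_n)^r.$$

By the law of the iterated logarithm, $e^{n\chi}L_n\le e^{-\sqrt n}$ infinitely often. Hence the volume is zero.

For (iii), choose in each class a subspace attaining $d_\alpha(\nu)$. Then (4.2) is $\exp(n\chi d_\alpha(\nu)+o(n))$, uniformly over the classes. This gives the upper bound. The lower bound follows from Proposition 3.9(iv). ∎

Finally, for $N\ge2$, let $\mathcal R_N$ be the set of vectors $(F(S_1),\dots,F(S_N))$, where $(S_1,\dots,S_N)$ ranges over the measurable partitions of $S$. Equivalently, $\mathcal R_N$ is the set of distributions on $N$ points which can be produced, without further randomization, from one observation drawn from $F$. Interior and Lebesgue measure refer to the hyperplane $\sum p_i=1$.

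**Proposition 4.2.** Under the assumption, $\mathcal R_N$ has a.s. Hausdorff dimension $\min\{N-1,\alpha\ln N\}$. Moreover:

(i) If $\alpha\le(N-1)/\ln N$, then $\mathcal R_N$ is a.s. Lebesgue null, and $P[p\in\mathcal R_N]=0$ for every probability vector $p$ with positive coordinates.

(ii) If $\alpha>(N-1)/\ln N$, then $\mathcal R_N$ is a.s. the closure of its interior.

(iii) If $\alpha>(N-1)/\ln N$ and $0$ belongs to the support of $U_1$, as it does for the Dirichlet process, then every compact subset $Q$ of the open simplex satisfies $P[Q\subset\mathcal R_N]>0$.

**Proof:** Dropping the last coordinate identifies $\mathcal R_N$ with $\mathcal R(\mathcal D)$, where $\mathcal D$ consists of the origin and the basis vectors of $\mathbb R^{N-1}$. For every $\nu$ we have $h_1(\mathbb R^{N-1})\le\ln N$. Hence

$$\alpha_1(\nu)\ge\frac{N-1}{\ln N},\qquad d_\alpha(\nu)\le\min\{N-1,\alpha\ln N\}.\tag{4.3}$$

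Now let $\nu$ be uniform and $\dim V=r$. The set $\pi_V\mathcal D$ spans $V$ affinely, so $\pi_V$ divides $\mathcal D$ into at least $r+1$ classes, of sizes $n_i$. By convexity, $n_i\ln n_i\le(n_i-1)N\ln N/(N-1)$. Therefore

$$h_1(V)=\ln N-\frac1N\sum_in_i\ln n_i\ge\frac{r\ln N}{N-1}.$$

So the uniform distribution gives equality in both parts of (4.3). Proposition 4.1 now yields the dimension, the first half of (i), and (ii).

For the second half of (i), let $e_1,\dots,e_N$ be the basis of $\mathbb R^N$, and suppose that $p=\sum G_ke_{j_k}$ has positive coordinates. For some $n$, the word $j_1,\dots,j_n$ contains all $N$ letters. With $w=\sum_{k\le n}G_ke_{j_k}$, we then have $(p-w)/L_n\in\mathcal R^{(n)}$.

Fix such a word. The vector $w$ has a density in $\mathbb R^N$, being a surjective linear image of $(G_1,\dots,G_n)$. The coordinates of $p-w$ add up to $L_n$. So $(p-w)/L_n$ has a density on the hyperplane. It is independent of the null set $\mathcal R^{(n)}$, and so belongs to it with probability zero. There are countably many words, which proves (i).

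For (iii), use the maximum norm. By (ii), there is a deterministic ball of the hyperplane, with centre $z$ in the simplex and radius $\eta\in(0,1)$, which is contained in $\mathcal R_N$ with positive probability. Let $\epsilon>0$ be the smallest coordinate of a point of $Q$, and put $\delta=\eta\epsilon/4$. For some $n$, the event

$$U_1,\dots,U_n\le\delta,\qquad\epsilon/2\le L_n\le\epsilon\tag{4.4}$$

has positive probability. Indeed, when each $U_k$ is conditioned to be at most $\delta$, the sequence $L_n$ tends to zero and cannot jump over $[\epsilon/2,\epsilon]$. By independence, with positive probability (4.4) holds and $\mathcal R^{(n)}$ contains the ball.

On this event take any $p\in Q$. The vector $a=p-L_nz$ is nonnegative and has sum $1-L_n$. Divide $[0,1-L_n)$ into half-open intervals of lengths $a_1,\dots,a_N$. Lay $G_1,\dots,G_n$ end to end on the same segment, and assign each jump to the interval containing its left endpoint. The resulting vector $w$ of group totals satisfies $|w_i-a_i|\le\delta$. Therefore

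$$(p-w)/L_n=z+(a-w)/L_n$$

lies in the ball, and $p\in\mathcal R_N$ by (4.1). ∎

For the uniform distribution used in this proof, the largest class has at most $N-r$ points, and a coordinate axis gives $N-1$. It follows that

$$\alpha_1=\frac{N-1}{\ln N},\qquad\alpha_\infty=\frac1{\ln(N/(N-1))}.$$

These values coincide for $N=2$ and differ for every $N\ge3$; for $N=3$ they are about $1.82$ and $2.47$. Take a fixed partition into $N$ sets of equal $\mu$-measure and a mass $\alpha_1<\alpha\le\alpha_\infty$. The conditional density of $(F(S_1),\dots,F(S_N))$ is then unbounded, although its support $\mathcal R_N$ already has dense interior.

## References

Arratia, R. (1998), "On the central role of the scale invariant Poisson processes on $(0,\infty)$." In *Microsurveys in Discrete Probability*, American Mathematical Society. arXiv:1611.05572.

Baker, S., H. Koivusalo, S. Troscheit and X. Zhang (2025), "On the Fourier transform of random Bernoulli convolutions." arXiv:2507.21605.

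Cifarelli, D.M. and E. Regazzini (1990), "Distribution functions of means of a Dirichlet process." *Annals of Statistics*, 18, 429-442.

Corso, E. and P. Shmerkin (2024), "Dynamical self-similarity, $L^q$-dimensions and Furstenberg slicing in $\mathbb R^d$." Preprint.

Erdős, P. (1945), "On a lemma of Littlewood and Offord." *Bulletin of the American Mathematical Society*, 51, 898-902.

Falconer, K. (1997), *Techniques in Fractal Geometry.* Chichester: Wiley.

Ferguson, T.S. (1973), "A Bayesian analysis of some nonparametric problems." *Annals of Statistics*, 1, 209-230.

Hochman, M. (2015), "On self-similar sets with overlaps and inverse theorems for entropy in $\mathbb R^d$." arXiv:1503.09043.

Lijoi, A. and E. Regazzini (2004), "Means of a Dirichlet process and multiple hypergeometric functions." *Annals of Probability*, 32, 1469-1495.

Maier, H. and G. Tenenbaum (1985), "On the normal concentration of divisors." *Journal of the London Mathematical Society*, 31, 393-400.

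Mattila, P. (1995), *Geometry of Sets and Measures in Euclidean Spaces.* Cambridge University Press.

Peres, Y., K. Simon and B. Solomyak (2006), "Absolute continuity for random iterated function systems with overlaps." *Journal of the London Mathematical Society*, 74, 739-756.

Peres, Y. and B. Solomyak (1998), "Self-similar measures and intersections of Cantor sets." *Transactions of the American Mathematical Society*, 350, 4065-4087.

Rolin, J.-M. (1993), "On the distribution of jumps of the Dirichlet process." Institut de Statistique and CORE, University of Louvain.

Saglietti, S., P. Shmerkin and B. Solomyak (2018), "Absolute continuity of non-homogeneous self-similar measures." *Advances in Mathematics*, 335, 60-110.

Sethuraman, J. (1994), "A constructive definition of Dirichlet priors." *Statistica Sinica*, 4, 639-650.

Shmerkin, P. (2014), "On the exceptional set for absolute continuity of Bernoulli convolutions." *Geometric and Functional Analysis*, 24, 946-958.

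Wald, A. (1949), "Note on the consistency of the maximum likelihood estimate." *Annals of Mathematical Statistics*, 20, 595-601.
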